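# On the Number of Matrix-Vector Products Needed for Symmetric Linear Systems with Related Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many matrix-vector products are needed, in exact arithmetic, to solve symmetric linear systems whose right-hand sides resemble one another. We prescribe the inner products of the right-hand sides and take the worst case over positive definite matrices of any order with condition number at most $\kappa\ge9$. When the right-hand sides are given together, the optimal count is the logarithm of a volume ratio divided by the convergence exponent of conjugate gradients, up to an absolute constant factor in the tolerance. A Lanczos-Galerkin type method that receives them one at a time comes within a factor $1+\delta$ of this count, at the price of a factor $O(\delta^{-3/2})$ in the tolerance. The lower bounds apply to all randomized methods, and show that at equal tolerance sequential methods can be strictly more expensive than block methods. A weaker form of the result holds for spectra in finite unions of intervals, including indefinite ones.

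## 1. Introduction

Time dependent and parameter dependent problems lead to sequences of systems

$$A\,x^{(i)}=b^{(i)},\qquad i=1,\dots,k, \tag{1}$$

in which $A$ is symmetric and each right-hand side is close to a combination of the earlier ones. Block methods [17] can exploit this, but they need all the $b^{(i)}$ at the start. For right-hand sides that arrive in turn, Parlett [18] proposed to project each new system on the Lanczos vectors already computed and then to refine the result. Saad [20] bounded the error of this Lanczos-Galerkin projection for a second system, and argued that a sequential process should be able to converge as fast as a block method.

Many such processes are now in use. They retain either the earlier solutions [7] or all the earlier search directions [6, 9, 16]. Their analysis has concerned the convergence on each system [6], the behavior of seed methods for nearby right-hand sides [1], and the quality of the projected initial guess [10]. For a single system, the order $\sqrt\kappa\log(1/\epsilon)$ is known to be optimal among deterministic methods [14] and randomized methods [3]. To our knowledge, two questions behind [20] have not been answered for a general sequence. How much work can the resemblance between the right-hand sides save in total? How much of that saving remains when they arrive in turn?

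The aim of this paper is to answer both questions. We require $\|b^{(i)}-Ax^{(i)}\|\le\epsilon$ for every $i$, assume exact arithmetic, and count only products with $A$. Except where stated otherwise, $A$ is positive definite with condition number at most $\kappa$, where $\kappa\ge 9$. We set

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge\frac12,\qquad g=\log\frac1\rho\ge\frac2{\sqrt\kappa}.$$

In the span of the right-hand sides, take the centered ellipsoid of least volume that contains all the $b^{(i)}$ and the ball of radius $\epsilon$. Let $R(\epsilon)$ be the logarithm of the ratio of its volume to that of the ball. Let $N_b(\epsilon)$ be the number of products needed by the best block method, for right-hand sides with the given inner products and the worst matrix of any order. We will prove that

$$R(2\epsilon)\le g\,N_b(\epsilon)\le R(\epsilon/100). \tag{2}$$

Our main result is that a sequential projection method, which knows neither $\kappa$ nor the future right-hand sides, uses a total of $N$ products with

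$$g\,N\le\Big(1+20(\tau/\epsilon)^{2/3}\Big)R(\tau)\qquad\text{for every }0<\tau\le\epsilon/10. \tag{3}$$

These bounds have no term proportional to $k$, so they remain meaningful when the time steps are arbitrarily small. For right-hand sides that depend analytically on a parameter they give the optimal count with its leading constant. We also show that no sequential method can remove the factor in front of $R(\tau)$.

Section 2 defines the quantities involved, and Section 3 proves (3). Sections 4 and 5 contain the lower bounds and the comparison with block methods. Section 6 treats other spectra, and Section 7 gives examples.

## 2. The volume of a sequence of right-hand sides

A *method* has access to $A$ only through products $v\mapsto Av$. It may use random numbers and any measurable operations on real numbers. A *block* method receives all right-hand sides at the start. A *sequential* method receives $b^{(i+1)}$ only after returning $x^{(i)}$.

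Fix a $k\times k$ Gram matrix $G$. An *instance* is a matrix $A$ of any order, with condition number at most $\kappa$, together with vectors satisfying $(b^{(i)},b^{(j)})=G_{ij}$. A method *solves* the instance if, with probability at least $1/2$, all $k$ residual norms are at most $\epsilon$. We denote by $N_b(\epsilon)$ and $N_s(\epsilon)$ the least $N$ such that some block method, respectively some sequential method, solves every instance with at most $N$ products. These methods may depend on $G$ and $\kappa$.

Let $F_i=\operatorname{span}\{b^{(1)},\dots,b^{(i)}\}$ and $F=F_k$. With $P$ ranging over symmetric operators on $F$, the quantity described in the introduction is

$$R(\epsilon)=\min\Big\{-\tfrac12\log\det P:\ 0\prec P\preceq I,\ \ (Pb^{(i)},b^{(i)})\le\epsilon^2\ \text{ for all } i\Big\}. \tag{4}$$

Its sequential counterpart $R_s(\epsilon)$ is the minimum of $-\frac12\log\det P_k$ over all chains such that

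$$I\succeq P_1\succeq\dots\succeq P_k\succ0,\qquad P_i=I\ \text{on }F\cap F_i^\perp,\qquad (P_ib^{(i)},b^{(i)})\le\epsilon^2. \tag{5}$$

Both depend only on $G$ and $\epsilon$, and $R\le R_s$. The operators $0\prec P\preceq I$ with determinant at least a given positive number form a compact set. Hence the minima are attained, and both functions are right continuous in $\epsilon$.

In information theory, (4) and (5) express the rate-distortion function [12] and the causal rate-distortion function [8, 21] of a Gaussian sequence with covariance $G$. We use no result from that theory, and our right-hand sides are not random.

Determinants are a familiar measure of progress for greedy subspace methods [4] and for online enclosing ellipsoids [13]. We need a version that ignores the directions in which the error is already small. Given a Euclidean norm $|\cdot|$ on $F$ and a nonnegative quadratic form $M$ with eigenvalues $\mu_j$ relative to that norm, let

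$$\Psi(M)=\tfrac12\sum_j\log\max(1,\mu_j).$$

The function $\Psi$ is nonnegative and monotone in $M$.

**Proposition 1:** *Let $0\preceq M'\preceq M$ and $\Gamma=\exp(\Psi(M)-\Psi(M'))$. Then for every $f\in F$,*

$$M(f)^{1/2}\le\Gamma\,\big(M'(f)^{1/2}+|f|\big). \tag{6}$$

**Proof:** By interlacing, the restriction of $M$ to any subspace has determinant at most $e^{2\Psi(M)}$. Let $S$ be spanned by the eigenvectors of $M'$ whose eigenvalues exceed one, so that $\det M'|_S=e^{2\Psi(M')}$. Write $f=f_1+f_2$ with $f_1\in S$ and $f_2\perp S$. Then $M'(f_1)\le M'(f)$ and $|f_2|\le|f|$.

The eigenvalues of $M|_S$ relative to $M'|_S$ are at least one, and their product is at most $\Gamma^2$. Therefore $M(f_1)\le\Gamma^2M'(f_1)$.

Next let $u\perp S$ be a unit vector with $M(u)>0$. On $S\oplus\operatorname{span}\{u\}$ we have $M=(M'|_S\oplus0)+D$ with $D\succeq0$ and $D(u)=M(u)$. Eliminating the last variable leaves $M'|_S$ plus a Schur complement of $D$, which is positive semidefinite. The determinant of $M$ on this subspace is thus at least $M(u)\det M'|_S$. Hence $M(u)\le\Gamma^2$, and so $M(f_2)\le\Gamma^2|f_2|^2$. The triangle inequality for $M^{1/2}$ gives (6). □

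## 3. The projection method with full reuse

The following algorithm keeps a subspace $V$ and its image $Y=AV$. Both are initially $\{0\}$, and nothing is discarded between systems.

**Algorithm.** For $i=1,\dots,k$ do:

1. *Project.* Find the $x\in V$ that minimizes $\|b^{(i)}-Ax\|$, and set $r=b^{(i)}-Ax$.
2. *Refine.* If $\|r\|>\epsilon$, repeat the following step until $\|r\|\le\epsilon/2$: compute $Ar$, add $r$ to $V$ and $Ar$ to $Y$, and recompute $x$ and $r$ as in 1.
3. *Return* $x^{(i)}=x$.

A projection requires no product with $A$, and a refinement step requires one. Apart from the two thresholds, this is the known minimal residual method with full recycling; see [16].

If the inner product is replaced by $(A^{-1}u,v)$, stage 1 becomes the Lanczos-Galerkin projection of [18, 20], and stage 2 becomes the augmented conjugate gradient method [6, 9]. The proofs in this section use only that $A$ is self-adjoint. They therefore also cover that version, with all norms and $R$ taken in the new inner product. In both versions the next vector is the current residual, so stage 2 differs from the modified Lanczos recurrence in [20].

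The classical Chebyshev bound $2\rho^m$ loses a factor 2 each time it is applied. This is too much here, because a refinement may reduce the residual by little more than a factor 2. We replace it by a quadratic form that contracts at the Chebyshev rate in every single step. Karimi and Vavasis [11] gave a one-step potential for conjugate gradients with the slower rate $1-\kappa^{-1/2}$.

Suppose that the spectrum of $A$ lies in the open interval $(a_-,a_+)$, where $a_->0$. For a subspace $Y$ define

$$\Phi_Y(v)=a_-\min_{y\in Y}\big((A-a_-I)^{-1}(v-y),\,v-y\big)+a_+\min_{y\in Y}\big((a_+I-A)^{-1}(v-y),\,v-y\big).$$

This is a quadratic form in $v$, and it decreases when $Y$ grows.

**Proposition 2:** *Let $\Pi$ be the orthogonal projector onto $Y^\perp$, let $H$ be the restriction of $\Pi A$ to $Y^\perp$, and let $r=\Pi v$. Then*

$$\Phi_Y(v)=(\varphi(H)r,r),\qquad \varphi(\lambda)=\frac{a_-}{\lambda-a_-}+\frac{a_+}{a_+-\lambda}. \tag{7}$$

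*Moreover, if $Y'=Y+\operatorname{span}\{Ar\}$, then*

$$\Phi_{Y'}(v)\le\bar\rho^{\,2}\,\Phi_Y(v),\qquad \bar\rho=\frac{\sqrt{a_+}-\sqrt{a_-}}{\sqrt{a_+}+\sqrt{a_-}}. \tag{8}$$

**Proof:** Let $B$ be positive definite, and let $y\in Y$ minimize $(B^{-1}(v-y),v-y)$. Then $z=B^{-1}(v-y)$ lies in $Y^\perp$ and satisfies $\Pi Bz=r$, and the minimum equals $(z,r)$. Taking $B=A-a_-I$ and $B=a_+I-A$ gives (7).

Scaling $A$ and $a_\pm$ by the same factor does not change $\Phi_Y$, so we may assume $a_\pm=(1\pm\bar\rho)^2$. To bound the two minima over $Y'$, subtract $Ar/(1-\bar\rho)$ from $v$ in the first and $Ar/(1+\bar\rho)$ in the second, and then minimize over $Y$. Since $\Pi Ar=Hr$, we obtain $\Phi_{Y'}(v)\le(\psi(H)r,r)$, where

$$\psi(\lambda)=\frac{(1-\bar\rho-\lambda)^2}{\lambda-a_-}+\frac{(1+\bar\rho-\lambda)^2}{a_+-\lambda}.$$

Factoring a difference of squares gives

$$(1\pm\bar\rho-\lambda)^2-\bar\rho^{\,2}a_\pm=(\lambda-a_\pm)(\lambda-1+\bar\rho^{\,2}).$$

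Consequently $\psi(\lambda)-\bar\rho^{\,2}\varphi(\lambda)=(\lambda-1+\bar\rho^{\,2})-(\lambda-1+\bar\rho^{\,2})=0$, which proves (8). □

The subspace $Y$ in this proposition is arbitrary. The contraction is therefore unaffected by a change of right-hand side.

**Theorem 1:** *Let $A$ be positive definite with condition number at most $\kappa$, where $\kappa\ge9$. Let the $b^{(i)}$ be arbitrary, possibly depending on the earlier solutions. Then the total number $N$ of products used by the algorithm satisfies*

$$g\,N\le\Big(1+20(\tau/\epsilon)^{2/3}\Big)R(\tau)\qquad\text{for every }0<\tau\le\epsilon/10.$$

*In particular, $N\le3\sqrt\kappa\,R(\epsilon/10)$.*

**Proof:** Let $P$ attain $R(\tau)$ for the sequence that actually occurs. Put $w=(\tau/\epsilon)^{2/3}<0.22$ and $\delta=4w<1$. With $\lambda_{\min}$ the smallest eigenvalue of $A$, choose

$$a_-=\lambda_{\min}/(1+\delta),\qquad a_+=(1+\delta)\kappa\lambda_{\min}.$$

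On $[\lambda_{\min},\kappa\lambda_{\min}]$ we have $1\le\varphi\le3/\delta$. Hence

$$\|\Pi v\|^2\le\Phi_Y(v)\le(3/\delta)\|\Pi v\|^2. \tag{9}$$

By (8) and (9), every refinement terminates.

We first bound the number $k'$ of systems that need refinement. Apply Proposition 1 on $F$ with $|v|^2=(Pv,v)$ and $M(v)=\operatorname{dist}(v,Y)^2$. Initially $\Psi(M)=R(\tau)$. Taking $f=b^{(i)}$ shows that each refinement lowers $\Psi$ by at least

$$\log\frac{\epsilon}{\epsilon/2+\tau}\ge\log\frac53>\frac12.$$

Therefore $k'\le2R(\tau)$.

Now apply Proposition 1 with $|v|^2=(3/\delta)(Pv,v)$ and $M=\Phi_Y$. By (9), initially $\Psi(M)\le R(\tau)$. Also $|b^{(i)}|\le\tau'$, where $\tau'=\tau\sqrt{3/\delta}$.

Consider a refinement of $m$ steps, and let $\eta^2$ be the value of $\Phi_Y(b^{(i)})$ at its start. By (8), the value at its end is at most $\bar\rho^{\,2m}\eta^2$. Before the last step the residual norm exceeds $\epsilon/2$, so (8) and (9) give $\bar\rho^{\,m-1}\eta>\epsilon/2$. Since $\bar\rho\ge\rho\ge1/2$, we have $\bar\rho^{\,m}\eta>\epsilon/4$. With $\bar g=\log(1/\bar\rho)$, this refinement lowers $\Psi$ by at least

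$$\log\frac{\eta}{\bar\rho^{\,m}\eta+\tau'}\ge m\bar g-\frac{4\tau'}{\epsilon}=m\bar g-2\sqrt3\,w.$$

Summing over the refinements yields

$$\bar gN\le R(\tau)+2\sqrt3\,wk'\le(1+7w)R(\tau).$$

It remains to compare $\bar g$ with $g$. The function $\gamma(t)=\log\frac{t+1}{t-1}$ satisfies $\gamma(t)\ge2/t$, and so $-t\gamma'(t)/\gamma(t)\le t^2/(t^2-1)\le9/8$ for $t\ge3$. Since $g=\gamma(\sqrt\kappa)$ and $\bar g=\gamma((1+\delta)\sqrt\kappa)$, we get

$$g\le(1+\delta)^{9/8}\bar g\le(1+1.2\,\delta)\bar g.$$

Finally, $(1+4.8w)(1+7w)\le1+20w$ for $w<0.22$. The last assertion follows from $\tau=\epsilon/10$ and $g\ge2/\sqrt\kappa$. □

The algorithm does not use $\tau$, $P$ or $\kappa$, so the bound holds for all admissible values of $\tau$ at once.

## 4. Lower bounds for arbitrary methods

We first reduce arbitrary methods to Krylov methods. Reductions of this kind by a random rotation appear in [2, 3]. We need one that preserves both the number of products and the order of arrival of the right-hand sides.

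Let $\mu$ be a probability measure on a compact set $E\subset\mathbb R\setminus\{0\}$. Let $\hat A$ be multiplication by $\lambda$ on the space $L^2(\mu;F)$ of $F$-valued functions, and identify $F$ with the constant functions.

A *Krylov scheme* of length $N$ is a list consisting of vectors $y_1,\dots,y_N$ interspersed with vectors $x^{(1)},\dots,x^{(k)}$. Each entry must belong to

$$F_i+\operatorname{span}\{\hat Ay_j:\ y_j\text{ precedes it in the list}\}. \tag{10}$$

In a sequential scheme, $x^{(i)}$ is the first solution that does not precede the entry. In a block scheme, $i=k$ throughout.

We say that $A$ and the $b^{(i)}$ *match $\mu$ to order $D$* if the spectrum of $A$ lies in $E$ and

$$(A^lb^{(i)},b^{(j)})=G_{ij}\int\lambda^l\,d\mu\qquad\text{for }0\le l\le D\text{ and all }i,j.$$

**Proposition 3:** *Suppose that, for some $D$, a method with at most $N$ products solves all problems that match $\mu$ to order $D$. Then for every $\epsilon'>\epsilon$ there is a Krylov scheme of the same type, block or sequential, of length at most $N$, such that $\|b^{(i)}-\hat Ax^{(i)}\|\le\epsilon'$ for all $i$.*

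**Proof:** By Carathéodory's theorem, $\mu$ has a quadrature rule with positive weights and finitely many nodes in $E$ that is exact to degree $\max(D,2N+2)$. Let $\Lambda$ be the $q\times q$ diagonal matrix of the nodes, and $e$ the vector of square roots of the weights. Embed $F$ in $\mathbb R^p$, with $p$ large, and put $A_0=\Lambda\otimes I_p$. Give the method the matrix $QA_0Q^T$ and the right-hand sides $Q(e\otimes b^{(i)})$, where $Q$ is a uniformly distributed orthogonal matrix. These data match $\mu$ to order $D$.

Call a vector *submitted* if the method multiplies it by the matrix or returns it as a solution. There are at most $N+k$ such vectors. We reveal the action of $Q$ only as needed:

- on $e\otimes b^{(i)}$, when that right-hand side is delivered;
- on $Q^Tv$, when $v$ is submitted;
- on $A_0Q^Tv$, when a product is returned.

Suppose that $Q$ has been revealed on a subspace $W$. Conditionally on the past, it is a uniformly distributed isometry from $W^\perp$ onto $(QW)^\perp$. Thus, for the $l$-th submitted vector $v$, the component of $Q^Tv$ in $W^\perp$ is zero or has a uniformly distributed direction. We may generate it as a multiple of the projection of $z_l$ onto $W^\perp$, where $z_1,\dots,z_{N+k}$ are independent standard Gaussian vectors.

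By induction, each $Q^Tv$ is a linear combination of the $z_l$, the vectors $e\otimes b^{(i)}$ already delivered, and the earlier products $A_0Q^Tv'$. Repeat these linear combinations with the same coefficients, but with every $z_l$ replaced by zero. Call the resulting vectors the *main parts*.

The same recurrences, with $\hat A$ and $b^{(i)}$ in place of $A_0$ and $e\otimes b^{(i)}$, define a Krylov scheme. Its residuals are polynomials of degree at most $N+1$. By exactness of the quadrature, they have the same norms as the main parts of the true residuals.

View each $z_l$ as a $q\times p$ matrix, and let $F'\subset\mathbb R^p$ be the span of all their rows. The main parts lie in $\mathbb R^q\otimes F$ and the remainders lie in $\mathbb R^q\otimes F'$, because both spaces are invariant under $A_0$. Let $\omega$ be the cosine of the smallest angle between $F$ and $F'$. The norm of each true residual is then at least $\sqrt{1-\omega^2}$ times the norm of its main part.

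The distribution of $F'$ is rotation invariant, so

$$\mathbb E\,\omega^2\le q(N+k)\dim F/p.$$

For large $p$, the event $\sqrt{1-\omega^2}\ge\epsilon/\epsilon'$ has probability greater than $1/2$. It therefore meets the event that the method succeeds, and any outcome in the intersection gives the required scheme. □

We now choose a measure for which the effect of every product can be computed exactly. On the space of square summable sequences in $F$, let $U$ be the shift $U(v_0,v_1,\dots)=(0,v_0,v_1,\dots)$, and put

$$\hat A=(1+\rho^2)I-\rho U-\rho U^*.$$

This is, up to scaling, the tridiagonal operator of Nesterov's lower bound [15]. Its spectrum lies in $E=[(1-\rho)^2,(1+\rho)^2]$, whose endpoints have ratio $\kappa$. We identify $v\in F$ isometrically with the sequence $\sqrt{1-\rho^2}\,(v,\rho v,\rho^2v,\dots)$, so that

$$U^*v=\rho v\qquad\text{for }v\in F. \tag{11}$$

Let $\mu_\rho$ be the spectral measure of a unit vector of $F$ when $\dim F=1$. In any dimension we have $(\hat A^lu,v)=(u,v)\int\lambda^l d\mu_\rho$ for $u,v\in F$. Krylov schemes for $\mu_\rho$ may therefore be studied in this sequence space.

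At any point of a scheme, let $V$ be the span of the preceding $y_j$ and let $Y=\hat AV$. Define $P$ on $F$ by $(Pv,v)=\operatorname{dist}(v,Y)^2$. Initially $P=I$.

**Proposition 4:** *For the measure $\mu_\rho$, appending a vector $y\in F_i+Y$ to the $y_j$ either leaves $Y$ unchanged or replaces $P$ by*

$$P'=P-(1-\rho^2)\frac{Pc\,c^TP}{(Pc,c)} \tag{12}$$

*for some nonzero $c\in F_i$. Every such $c$ can be obtained. In case (12), $\det P'=\rho^2\det P$ and $P'\succeq\rho^2P$.*

**Proof:** We argue by induction, with the hypotheses that $P\succ0$ and $U^*Y\subset Y$. Let $\Pi$ be the orthogonal projector onto $Y^\perp$.

The space $F_i+Y=\Pi F_i\oplus Y$ contains $V$. We have $\dim V=\dim Y$, and $V\cap Y^\perp=\{0\}$ because $\hat A$ is positive definite. Counting dimensions gives $F_i+Y=\Pi F_i\oplus V$. Modulo $V$, we may therefore assume that $y=r=\Pi c$ with $c\in F_i$, and every such choice is admissible. If $c=0$, nothing changes. Otherwise $r\ne0$, since $P\succ0$.

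The hypothesis $U^*Y\subset Y$ implies $UY^\perp\subset Y^\perp$. Together with (11), it also gives $\Pi U^*r'=\rho r'$ for every $r'\in\Pi F$. The new direction in $Y$ is thus

$$u=\Pi\hat Ar=r-\rho Ur.$$

For $r'\in\Pi F$ we obtain

$$(r',u)=(1-\rho^2)(r',r),\qquad \|u\|^2=(1-\rho^2)\|r\|^2.$$

Projecting $r'$ orthogonally to $u$ lowers its squared norm by $(1-\rho^2)(r',r)^2/\|r\|^2$, which is (12).

The operator $P^{-1/2}P'P^{-1/2}$ has one eigenvalue $\rho^2$ and all others equal to one. This proves the last two assertions and shows that $P'\succ0$. Finally, $U^*u=U^*r-\rho r$ lies in $Y$, which completes the induction. □

Formula (12) is the covariance update of a Kalman filter after one scalar observation with signal-to-noise ratio $\rho^{-2}-1$. In this sense one product acts like one use of a Gaussian channel of capacity $g$, although the product itself is exact.

**Theorem 2:** *For every $G$ and every $\epsilon>0$,*

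$$g\,N_b(\epsilon)\ge R(\epsilon/\rho),\qquad g\,N_s(\epsilon)\ge R_s(\epsilon/\rho).$$

*These bounds hold even for methods that only solve the instances matching $\mu_\rho$ to some given order.*

**Proof:** Take a sequential method with $N$ products, a number $\epsilon'>\epsilon$, and the scheme given by Proposition 3. Let $P_i$ be the value of $P$ when $x^{(i)}$ appears. By (12), the $P_i$ decrease, $P_i=I$ on $F\cap F_i^\perp$, and $\det P_k\ge\rho^{2N}$.

The vector $x^{(i)}$ would have been an admissible choice of $y$ in Proposition 4. Hence

$$\epsilon'^2\ge\|b^{(i)}-\hat Ax^{(i)}\|^2\ge\rho^2(P_ib^{(i)},b^{(i)}).$$

The $P_i$ thus satisfy (5) at tolerance $\epsilon'/\rho$, and so $gN\ge R_s(\epsilon'/\rho)$. Now let $\epsilon'$ decrease to $\epsilon$ and use right continuity. For a block method, the same argument shows that the final $P$ is feasible in (4). □

On these hard instances the sequential bound is attained, up to a factor $\rho^2$ in the tolerance. This factor tends to one as $\kappa$ grows.

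**Proposition 5:** *Let $D\ge2R_s(\rho\epsilon)/g$. There is a deterministic sequential method, depending on $G$, that solves all instances matching $\mu_\rho$ to order $D$ with at most $R_s(\rho\epsilon)/g$ products.*

**Proof:** Let $P_1,\dots,P_k$ attain $R_s(\rho\epsilon)$. We build a scheme that maintains $P\succeq P_i$ while treating system $i$. Both operators equal the identity on $F\cap F_i^\perp$.

As long as $Pc=\theta P_ic$ for some nonzero $c\in F_i$ and some $\theta\ge\rho^{-2}$, perform the step (12) with this $c$. The step multiplies that generalized eigenvalue by $\rho^2$ and leaves the others unchanged, so $P\succeq P_i$ is preserved. When no such $c$ remains, $P\preceq\rho^{-2}P_i$. The best $x^{(i)}\in V$ then has residual norm at most $\epsilon$.

At the end, $\rho^{2N}=\det P\ge\det P_k$, so $gN\le R_s(\rho\epsilon)$. The coefficients of the scheme are determined by $G$, and its residual norms involve only moments of order at most $2N\le D$. The same recurrences therefore succeed on every matching instance. □

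## 5. Comparison with block methods

**Theorem 3:** *For $\kappa\ge9$, every $G$ and every $\epsilon>0$,*

$$R(2\epsilon)\le g\,N_b(\epsilon)\le R(\epsilon/100).$$

**Proof:** The lower bound follows from Theorem 2, since $\rho\ge1/2$.

For the upper bound, let $Z$ be a matrix with singular values $\sigma_j$, and let $\theta>0$. We claim that a matrix $X$ with $\|Z-AX\|_2\le\theta$ can be found with $N$ products, where

$$gN\le\sum_{\sigma_j>\theta/2}\log(100\,\sigma_j/\theta). \tag{13}$$

We use induction on the number $l$ of terms in this sum. If $l=0$, take $X=0$.

Otherwise, rotate the columns of $Z$ so that they are orthogonal with norms $\sigma_j$. Apply the minimal residual method separately to each of the $l$ large columns, until its residual norm is at most $\theta/8$. By the Chebyshev bound, the number $m$ of steps for column $j$ satisfies $2\rho^{m-1}\sigma_j>\theta/8$. Hence $gm\le\log(32\sigma_j/\theta)$.

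Let $Z'$ consist of these $l$ residuals, and write its singular values as $s_j\theta/4$. Its Frobenius norm gives $\sum s_j^2\le l/4$, so fewer than $l$ of the $s_j$ exceed one. By induction we can solve for $Z'$ to tolerance $\theta/2$ with $N'$ products, where

$$gN'\le\sum_{s_j>1}\log(50s_j)\le\sum_js_j^2\log50\le\frac l4\log50.$$

The treated and the untreated columns now each leave a residual block of norm at most $\theta/2$. Since $32\cdot50^{1/4}<100$, the claim follows.

Finally, let $P$ attain $R(\epsilon/100)$. Apply (13) with $\theta=100$ to $Z=P^{-1/2}$, viewed as a map from $F$ into the whole space. Its singular values are at least one, and their logarithms add up to $R(\epsilon/100)$. The vectors $x^{(i)}=XP^{1/2}b^{(i)}$ have residual norms at most $100\,\|P^{1/2}b^{(i)}\|\le\epsilon$. □

Theorems 1 and 2 together show that the algorithm of Section 3 satisfies, on every instance,

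$$N\le\Big(1+20(\tau/\epsilon)^{2/3}\Big)N_b(\tau/2),\qquad 0<\tau\le\epsilon/10.$$

This gives a precise form to the expectation in [20] that a sequential process can keep the advantage of a block method. The next result shows that some loss is unavoidable.

**Proposition 6:** *For every $\beta<1+\rho^2$ there is a $G$ with $N_s(\epsilon)>\beta N_b(\epsilon)$. For every $\tau>0$ and every $\beta<1+\rho^2\tau^2/\epsilon^2$ there is a $G$ with $gN_s(\epsilon)>\beta R(\tau)$.*

**Proof:** Let $\xi_1,\dots,\xi_k$ be orthonormal. For $\alpha>1$ and $\nu>0$, set

$$b^{(0)}=0,\qquad b^{(i)}=\alpha b^{(i-1)}+\sigma\xi_i,\qquad \sigma^2=(\alpha^2-1)\nu^2.$$

We bound $R_s$ by the usual calculation for a Gauss-Markov source [21]. For a chain satisfying (5), put $P_0=I$ and $p_i=(P_ib^{(i)},b^{(i)})$. Since $P_{i-1}\xi_i=\xi_i$ and $P_{i-1}\succeq P_i$,

$$\frac{\det P_{i-1}}{\det P_i}\ge\frac{(P_{i-1}b^{(i)},b^{(i)})}{p_i}=\frac{\alpha^2p_{i-1}+\sigma^2}{p_i}.$$

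Multiplying these inequalities and using $p_i\le\epsilon^2$ gives

$$1/\det P_k\ge(\sigma^2/\epsilon^2)(\alpha^2+\sigma^2/\epsilon^2)^{k-1}.$$

We use this at tolerance $\epsilon/\rho$. By Theorem 2, as $k\to\infty$,

$$gN_s(\epsilon)\ge\frac k2\log\Big(\alpha^2+(\alpha^2-1)\frac{\rho^2\nu^2}{\epsilon^2}\Big)-O(1). \tag{14}$$

On the other hand, $\|b^{(k)}\|\le\nu\alpha^k$ and $\|b^{(i)}-\alpha^{i-k}b^{(k)}\|\le\nu$. If $\nu<\epsilon$, a block method can solve the last system to tolerance $\epsilon-\nu$ and return multiples of that solution. This gives $gN_b(\epsilon)\le k\log\alpha+O(1)$. If $\nu<\tau$, an operator $P$ that shrinks only the direction of $b^{(k)}$ gives likewise $R(\tau)\le k\log\alpha+O(1)$.

Divide (14) by $k\log\alpha$, and let first $k\to\infty$ and then $\alpha\to1$. The right side tends to $1+\rho^2\nu^2/\epsilon^2$. Taking $\nu$ close to $\epsilon$, or close to $\tau$, proves the two assertions. □

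Thus the excess factor in Theorem 1 cannot be of smaller order than $(\tau/\epsilon)^2$ for any sequential method. We do not know the best exponent between $2/3$ and $2$.

## 6. Other spectra and indefinite systems

Let $E$ be a finite union of nondegenerate compact intervals with $0\notin E$. Let $g_E>0$ be the value at the origin of the Green function of its complement with pole at infinity. We use two classical facts [5, 19].

1. For each $g'\in(0,g_E)$ there is a constant $C$ such that, for every $m$, some real polynomial $p$ of degree at most $m$ has $p(0)=1$ and $|p|\le Ce^{-g'm}$ on $E$.
2. The harmonic measure $\mu$ of $E$ seen from the origin is a probability measure on $E$. It satisfies $\int\log|p|\,d\mu\ge-g_E\deg p$ for every polynomial with $p(0)=1$.

Define $N_b^E$ and $N_s^E$ as before, now for symmetric matrices with spectrum in $E$.

**Theorem 4:** *For every $\delta\in(0,1)$ there is a constant $K$, depending only on $E$ and $\delta$, such that for all $G$ and $\epsilon$,*

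$$(1-\delta)R(K\epsilon)\le g_EN_b^E(\epsilon)\le g_EN_s^E(\epsilon)\le(1+\delta)R(\epsilon/K).$$

**Proof:** The middle inequality is immediate.

For the upper bound, put $\tau=\epsilon/K$ with $K>2$, and change stage 2 of the algorithm as follows. If the projected residual $r$ has norm $\eta>\epsilon$, solve $Az=r$ to tolerance $\tau$ by the ordinary minimal residual method, add $z$ to $V$, and return $x+z$. By fact 1 this takes $m$ products with $g'm\le\log(C'\eta/\tau)$, where $C'=Ce^{g'}\ge1$.

Use Proposition 1 with $M(v)=\operatorname{dist}(v,Y)^2$, as in the proof of Theorem 1. The value of $\Psi$ starts at $R(\tau)$, and this refinement lowers it by at least $\log(\eta/(2\tau))$. Since $\eta/\tau>K$,

$$g'N\le\frac{\log(C'K)}{\log(K/2)}\,R(\tau).$$

Choose $g'$ close to $g_E$, and then $K$ large.

For the lower bound, let $\mu$ be the measure in fact 2, and consider any Krylov scheme of length $m$. Use an orthonormal basis of $F$. By (10), the matrix polynomial $y(\lambda)=[y_1,\dots,y_m]$ satisfies $y=B+\lambda yL$, where $B$ is constant and $L$ is strictly upper triangular. The least squares residuals of the basis vectors are the columns of

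$$S(\lambda)=I-\lambda B(I-\lambda L)^{-1}X$$

for some constant matrix $X$. Since $\det(I-\lambda L)=1$, we have $\det S(\lambda)=\det(I-\lambda(L+XB))$. This polynomial has degree at most $m$ and equals one at the origin.

The operator defined by $(Pv,v)=\operatorname{dist}(v,Y)^2$ is $P=\int S^TS\,d\mu$. Concavity of $\log\det$ and fact 2 give

$$\Delta:=-\tfrac12\log\det P\le-\int\log|\det S|\,d\mu\le g_E\,m. \tag{15}$$

Now let $N=N_b^E(\epsilon)$. Proposition 3 gives a scheme of length at most $N$ with residual norms at most $2\epsilon$. As long as some $b^{(i)}$ has distance greater than $K\epsilon$ from $Y$, append $x^{(i)}$ to the $y_j$. This lowers that distance to at most $2\epsilon$, and so raises $\Delta$ by at least $\log(K/2)$.

The process stops after $l\le k$ additions. At that point $\Delta\ge R(K\epsilon)$ and $\Delta\ge l\log(K/2)$. By (15), $\Delta\le g_E(N+l)$. For $\log(K/2)>g_E$ it follows that

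$$g_EN\ge\Big(1-\frac{g_E}{\log(K/2)}\Big)R(K\epsilon).$$

Taking $K$ large completes the proof. □

## 7. Practical considerations

We return to the positive definite case. To apply Theorem 1 it is enough to exhibit one feasible operator $P$. It may be defined on a space larger than $F$, because compressing an operator $0\prec P\preceq I$ cannot decrease its determinant. Two examples follow.

**Analytic dependence on a parameter.** Suppose that the $b^{(i)}$ are values, in any number and any order, of a Chebyshev series

$$b(t)=\sum_{j\ge0}T_j(t)\,u_j,\qquad t\in[-1,1],\qquad \|u_j\|\le e^{-hj},$$

where $h>0$ is fixed. Then, as $\epsilon\to0$, the algorithm of Section 3 uses at most

$$(1+o(1))\,\frac{\log^2(1/\epsilon)}{2hg} \tag{16}$$

products in all. No method, block or sequential, has a smaller leading constant on this class.

To prove the upper bound, take the least $m$ with $\sum_{j\ge m}e^{-hj}\le\tau/2$. Put $W=[u_0,\dots,u_{m-1}]$ and $P=(I+4m\tau^{-2}WW^T)^{-1}$. In the norm defined by $P$, the truncated series and its tail each have length at most $\tau/2$, so $P$ is feasible. Hadamard's inequality gives

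$$R(\tau)\le\tfrac12\sum_{j<m}\log\big(1+4m\tau^{-2}e^{-2hj}\big)=(1+o(1))\frac{\log^2(1/\tau)}{2h}.$$

Theorem 1 with $\tau=\epsilon/\log(1/\epsilon)$ now yields (16).

For the lower bound, let $m=\lfloor\log(1/\epsilon)/h\rfloor$. Take orthogonal vectors $u_j$ of norm $e^{-hj}$ for $j<m$, set the others to zero, and sample at the zeros of $T_m$. Average the constraints in (4) at tolerance $2\epsilon$. By discrete orthogonality, the diagonal entries of $P$ in the basis $u_j/\|u_j\|$ are at most $8\epsilon^2e^{2hj}$. Hadamard's inequality gives $R(2\epsilon)\ge(1-o(1))\log^2(1/\epsilon)/(2h)$, and Theorem 3 applies.

**Finite smoothness.** Suppose that there are orthonormal vectors $e_1,e_2,\dots$ such that, for every $j\ge1$, each $b^{(i)}$ is within $j^{-s}$ of the span of $e_1,\dots,e_{j-1}$. Here $s>0$ is fixed. Let $Pe_j=(j/m)^{2s+1}e_j$ for $j\le m$, and let $P=I$ on the orthogonal complement. Summation by parts and the inequality $m^m/m!\le e^m$ give

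$$(Pb^{(i)},b^{(i)})\le(2s+1)m^{-2s},\qquad -\tfrac12\log\det P\le(s+\tfrac12)m.$$

As $\epsilon\to0$, the total count is therefore $O(\sqrt\kappa\,\epsilon^{-1/s})$, with no logarithmic factor and no dependence on $k$. This order is optimal. Indeed, $m=\lfloor(4\epsilon)^{-1/s}\rfloor$ orthogonal right-hand sides of norm $m^{-s}$ satisfy the assumption and have $R(2\epsilon)\ge m\log2$.

The following points concern the scope of these results.

- Different tolerances $\epsilon_i$ are handled by replacing $b^{(i)}$ with $b^{(i)}/\epsilon_i$. This includes relative tolerances.
- The lower bounds use matrices whose order is large compared with the number of products. A small matrix, or one with a favorable spectrum, may be cheaper. Theorem 1 holds in every dimension.
- The algorithm stores two vectors per product and orthogonalizes against all of $Y$. It is therefore intended for problems in which products with $A$ dominate the cost. The variant in Section 6 retains only two vectors per refined system, but our bound for it needs a larger change of tolerance to approach the optimal count.
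- Rounding errors have not been analysed.
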